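# An Area Law for the Simulation Cost of Stable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Xie and Xu showed that an unknown Markov decision process with unbounded state space can be kept stable by running a Monte Carlo oracle at every step. We ask how much simulation is needed in total when the policy may also learn from its real transitions. On $\mathbb Z^d$, $d\ge2$, a stable system can visit order $\log^dT$ states by time $T$, and the dynamics at different states may be unrelated. We show that the answer is nevertheless $\Theta(\log^{d-1}T)$: the cost is the surface area of the visited region. The upper bound assumes an action gap and an unknown smooth Lyapunov function. The lower bound holds even for a known linear one. Without smoothness, we obtain the same order up to powers of $\log\log T$ for convex Lipschitz Lyapunov functions when $d\ge4$, and the exponent $d-1+\frac1{d-1}$ for arbitrary Lipschitz ones when $d\ge3$.

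## 1 Introduction

A learner that controls a system with unbounded state space keeps meeting new states. Shah, Xie and Xu [1] proposed *stability* as the goal in this setting. They achieved it by planning afresh with a simulator at every step, so their policies make order $T$ simulator calls in $T$ steps. This paper studies how few calls suffice.

**A motivating example.** Consider two queues in tandem. Whenever the upstream queue is nonempty, one of two actions moves a job downstream and the other admits a batch of 16 new jobs. Which action does what depends on the state, in an unknown and arbitrary way. At a new state the learner can either ask the simulator or guess. A wrong guess increases the backlog and may lead to more new states.

**Solutions that fall short.** The obvious saving is to store the simulator's answers. Under a drift condition the state reaches distance of order $\log T$ by time $T$, so with $d$ queues one may still have to simulate at order $\log^dT$ states. Interpolation between states does not help, because no continuity of the dynamics is assumed.

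**Challenges.** To do better, the learner must guess at almost every new state and survive the resulting mistakes. Our idea is to guess inside a sublevel set of a Lyapunov function and to simulate only outside it. A mistake at depth $u$ inside the set then causes $O(e^{-cu})$ expected simulator calls, so only mistakes near the surface matter. Two difficulties remain. The Lyapunov function is unknown, and guessing causes long excursions, whereas stability must hold at every large time.

**Questions of interest.** (a) How slowly can the total number $N_T$ of simulator calls grow under a stable policy? (b) Does the best rate require knowing the Lyapunov function?

**Our contributions.**

*An area law.* For an unknown smooth Lyapunov function, we give a stable policy with $\mathbb EN_T=O(\log^{d-1}T)$ (Theorem 1). In two dimensions this is $O(\log T)$.

*A matching lower bound.* Every policy that stabilizes all versions of the example, extended to $d$ dimensions, needs $\Omega(\log^{d-1}T)$ calls (Theorem 2). In particular, no finite amount of simulation suffices, even with unlimited learning from real transitions.

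*Nonsmooth Lyapunov functions.* By learning the sublevel set from a sparse sample of trajectories, we beat the exponent $d$ for every Lipschitz Lyapunov function when $d\ge3$ (Theorem 3).

| | State space and Lyapunov function | Calls by time $T$ |
|---|---|---|
| [1] | $\mathbb R^d$; unknown, bounded increments | $O(T)$ |
| Theorem 1 | $\mathbb Z^d$, $d\ge2$; unknown, smooth | $O(\log^{d-1}T)$ |
| Theorem 2 | $\mathbb Z^d$, $d\ge2$; known, linear | $\Omega(\log^{d-1}T)$ |
| Theorem 3(a) | $\mathbb Z^d$, $d\ge3$; unknown, Lipschitz | at most $(\log T)^{d-1+\frac1{d-1}+o(1)}$ |
| Theorem 3(b) | $\mathbb Z^d$, $d\ge4$; unknown, convex Lipschitz | at most $(\log T)^{d-1+o(1)}$ |

**Related work.** Liu, Xie and Modiano [2] learn inside a bounded set and use a *known* stabilizing policy outside it. Lu and Chen [3] prove nearly minimax sample bounds for such a scheme, given also a known Lyapunov function. Their algorithm samples every state of a sublevel set. We borrow this division into an inside and an outside, but here stabilizing actions must be found by simulation, and that is the cost we count. We know of no earlier area law for this cost. Appendix A discusses further work and the sources of our techniques.

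**Organization.** Section 2 gives the model. Section 3 describes the policies and states the theorems, which are proved in Appendices B–D.

## 2 Setup and Problem Statement

### 2.1 Markov Decision Process and Online Policy

Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,p,\mathcal R,\gamma)$ with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Let $V^*$ and $Q^*$ be the optimal value functions. Let $\pi^*(s)$ be uniform on the optimal actions at $s$.

**Condition 1.** The set $\mathcal S\subseteq\mathbb Z^d$ is unbounded, $d\ge2$, and $\mathcal A$ is finite. For some $\Delta>0$, every suboptimal action at every state satisfies $Q^*(s,a)\le V^*(s)-\Delta$.

The policy does not know $p$ or $\mathcal R$. A *simulator call* at any pair $(s,a)$ returns $\mathcal R(s,a)$ and an independent sample from $p(\cdot|s,a)$. At time $t$ the policy makes finitely many calls, plays $a_t$, and observes its reward and $s_{t+1}$. Let $N_T$ count the calls made at times $t<T$.

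### 2.2 Stability

**Definition 1.** A policy is *stable* if for each $\delta>0$ there is a bounded $F\subset\mathcal S$ such that, from every initial state:

1. (Boundedness) $\limsup_t\mathbb P(s_t\notin F)\le\delta$.
2. (Recurrence) $\sup_t\mathbb E\inf\{k\ge0:s_{t+k}\in F\}<\infty$.

In [1] the second expectation is conditioned on $s_t=s$, for each fixed $s$. Our policies also satisfy that version, over all $t$ with $\mathbb P(s_t=s)>0$, whenever the MDP is irreducible under uniformly random actions.

**Problem statement.** Find a stable policy for which $\mathbb EN_T$ grows as slowly as possible.

**Lyapunov conditions.** Write $B(r)=\{s\in\mathcal S:\|s\|\le r\}$, with the Euclidean norm.

**Condition 2.** Every possible transition satisfies $\|s'-s\|\le\nu$. There are $\alpha>0$, $r_0\ge1$ and a 1-Lipschitz $L:\mathbb R^d\to\mathbb R$, nonnegative on $\mathcal S$ and with $|L(0)|\le r_0$, such that
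$$\mathbb E_{\pi^*}[L(s_{t+1})-L(s_t)\mid s_t=s]\le-\alpha\qquad\text{for }s\notin B(r_0).$$

**Condition 3.** On $\{\|x\|>1\}$, the function $L$ is $C^2$ and $\|\nabla^2L(x)\|\le K/\|x\|$.

The gap, the drift and the bounded jumps are as in [1]. The lattice and the regularity of $L$ are additional assumptions. Linear functions and square roots of positive definite quadratic forms have this regularity after scaling.

Put $\kappa=\alpha/\nu\le1$. Under $\pi^*$, the expected time to reach $B(r_0)$ from $s$ is at most $L(s)/\alpha$ and at least $(\|s\|-r_0)/\nu$. Hence
$$\kappa(\|s\|-r_0)\le L(s)\le\|s\|+r_0,\qquad s\in\mathcal S.\tag{1}$$

Our policies know $\mathcal S,\mathcal A,\gamma$ and the constants in the conditions, but not $L$. Positive constants $c,C$ depend only on $d,|\mathcal A|,\gamma$ and those constants. The constant $C_0$ may also depend on $s_0$. All three may change from line to line.

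## 3 Online Stable Policy with Little Simulation

### 3.1 Policy for a Smooth Lyapunov Function

Fix an integer $H\ge1$ with $\gamma^H\le(1-\gamma)\Delta/10$, and set
$$b=5\nu H,\qquad\epsilon=\frac{\alpha}{16b},\qquad\eta=\frac{\alpha}{4b^2},\qquad\rho=1-\frac{\eta\alpha}4 .$$

**Probes and the oracle.** A *probe* at $x$ is an $H$-step trajectory from $x$ with independent uniform actions. It may be real or simulated.

**Lemma 1 (Probe Guarantee).** From $n\ge0$ independent probes at $x$, one can compute an action distribution that equals $\pi^*(x)$ except with probability $Ce^{-cn}$.

Choose $n_0$ so that this bound is at most $\epsilon$. The *oracle* at $x$ returns the estimate from $n_0$ fresh simulated probes. The *own estimate* at $x$ is computed from all real probes started at $x$ so far, and needs no simulation. A state $x$ is *trusted* once it has at least $\|x\|^2$ real probes.

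**Overview of policy.** A *decision time* is a time at which no real probe is in progress. A *home time* is a decision time with $s_t\in B(r_0)$. At each decision time the policy does the following.

1. If it is a home time, end the current *expedition*, if any. Otherwise, if no expedition is running and $s_t$ is untrusted, start one. Its *scale* is the power of two $R$ with $R/2<\|s_t\|\le R$.
2. With probability $\epsilon$, start a real probe, which occupies the next $H$ actions.
3. Otherwise, draw the action from the oracle if an expedition is running and $s_t$ is untrusted and outside the current *free region* $U$. In all other cases, draw it from the own estimate.

Every scale satisfies $R>r_0$ and $R\ge2$.

**Candidate free regions.** Let $K_1=7/\kappa$, $K_2=(K_1+3)/\kappa$ and $\Omega=\{1\le\|y\|\le K_1\}$. Consider the $C^2$ functions $g$ on $\{\|y\|>1/2\}$ with $|g(y)|\le\|y\|+1$, $\|\nabla g\|\le1$ and $\|\nabla^2g\|\le2K$. By the Arzelà–Ascoli theorem, a finite subset $\Phi$ approximates each of them on $\Omega$ within $\kappa/8$, in both value and gradient. For each scale $R$ and each $\phi\in\Phi$, put
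$$U_\phi=\{x\in\mathcal S:\|x\|<R\}\cup\{x\in\mathcal S\cap R\Omega:R\phi(x/R)\le\lambda_\phi\}.$$
The level $\lambda_\phi\in[4R,5R]$ is chosen so that
$$\sum_{x\in U_\phi\cap R\Omega}e^{\eta(R\phi(x/R)-\lambda_\phi)}\le\frac{|B(K_1R)|}{\eta R}\le CR^{d-1}.\tag{2}$$
Such a level exists because the contribution of each $x$, integrated over the level, is at most $1/\eta$.

**Taking turns.** At each scale $R$, the candidates take turns in cyclic order. A candidate serves as the free region of all scale-$R$ expeditions until, during its turn, the oracle has been consulted $R^{d-1}$ times inside $B(K_2R)$. We then set $U=\emptyset$ for the rest of the current expedition. The next scale-$R$ expedition begins the next turn.

#### 3.1.1 Stability Guarantees

**Theorem 1.** Under Conditions 1–3 this policy is stable, and for all $T\ge2$,
$$\mathbb EN_T\le C\log^{d-1}T+C_0 .$$

### 3.2 A Matching Lower Bound

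**The hard family.** Let $\mathcal S=\mathbb Z_+^d$ and $\mathcal A=\{0,1\}$. Write a state as $(x,j)$ with $x\in\mathbb Z_+^{d-1}$, and call $\{j=0\}$ the *base*. For $\theta\in\{0,1\}^{\mathcal S}$, the MDP $\mathcal M_\theta$ has rewards $\mathcal R(s,a)=\mathbf 1\{a=\theta_s\}$ and the following transitions.

- Off the base, action $\theta_s$ leads to $(x+e_1,j-1)$ and the other action leads to $(x,j+16)$.
- On the base, the action has no effect on the transition. With probability $65/66$, the first nonzero coordinate of $x$ decreases by one, and the state stays put if $x=0$. Otherwise the next state is uniform among $(x+e_i,0)$, $1\le i\le d-1$, and $(x,k)$, $1\le k\le16$.

Here $V^*\equiv1/(1-\gamma)$ and $\Delta=1$. Away from the origin, $\sum_ix_i+2j$ has drift at most $-1/2$ under $\pi^*$. Dividing this function by $\sqrt{d+3}$ gives Conditions 1–3 with constants independent of $\theta$. Each $\mathcal M_\theta$ is irreducible under uniformly random actions.

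**Theorem 2.** Fix $d\ge2$ and an initial state. Suppose that a policy, which may know everything except $\theta$, satisfies Boundedness on every $\mathcal M_\theta$. Then for almost every $\theta$ under the uniform product measure,
$$\mathbb P\big(N_T\ge c_d\log^{d-1}T\big)\to1,$$
where $c_d>0$ depends only on $d$.

### 3.3 Dispensing with Smoothness

**The purpose.** Without Condition 3 we no longer have a bounded list of candidates. We instead learn one free region for each scale.

Let $\mathcal L$ be the class of 1-Lipschitz $h:\mathbb R^d\to\mathbb R$ with $|h(0)|\le r_0$ and $h(s)\ge\kappa(\|s\|-r_0)$ on $\mathcal S$. We consider two cases.

- **(a)** $d\ge3$. Put $\beta=d$ and $m=\lceil R^{1/(d-1)}\rceil$.
- **(b)** $d\ge4$ and $L$ is convex. Restrict $\mathcal L$ to convex functions, and put $\beta=d/2$ and $m=\lceil\log^2R\rceil$.

In both cases $L\in\mathcal L$ and $m\le R$. Redefine the constant $K_1$ so that, for all $h\in\mathcal L$, every state with $h(s)\le5R/\kappa+R+\nu(R+1)$ lies in $B(K_1R)$. Choose $K_3\ge1$ with $\rho^{K_3/2}e^{\eta(K_1+1)}\le1$.

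The *reference chain* $Y_0,Y_1,\dots$ starts at a decision time. At each decision time it starts a probe with probability $\epsilon$ and otherwise follows $\pi^*$. Let $\zeta$ be its first home time, and define
$$\Gamma_\ell(h)=\max\{h(Y_k)-h(Y_0):\ell\le k<\min(2\ell,\zeta)\},\qquad\max\emptyset=-\infty .$$

**Overview of policy.** Keep steps 1–3, but let the oracle at scale $R$ use $n_0+\lceil\log^2R\rceil$ probes. When scale $R$ first occurs, do the following once.

- *Sample.* For each $\ell\in\{m,2m,4m,\dots\}$ with $\ell\le K_3R$, simulate $n_\ell=\lceil\ell^2m^{-1}(R/\ell)^\beta\log^2R\rceil$ runs of the reference chain, with the oracle in place of $\pi^*$. Each run has length $2\ell$ and starts uniformly in $B(K_1R)$.
- *Fit.* Choose $h\in\mathcal L$ such that $\Gamma_\ell(h)\le-\alpha\ell/8$ on all $n_\ell$ runs, for every $\ell$. If there is none, take $h=\|\cdot\|$.
- *Choose a level.* Draw $\lambda$ uniformly from $[5R/\kappa,5R/\kappa+R]$. All scale-$R$ expeditions use $U=\{s\in\mathcal S:h(s)\le\lambda\}$.
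- *Tabulate.* Run the oracle once at each state with $\lambda<h\le\lambda+\nu(m+1)$. At these states, scale-$R$ expeditions use the stored answer instead of consulting the oracle again.

#### 3.3.1 Stability Guarantees

**Theorem 3.** Under Conditions 1 and 2 this policy is stable. For $T\ge16$,
$$\mathbb EN_T\le C(\log T)^a(\log\log T)^5+C_0,$$
where $a=d-1+\frac1{d-1}$ in case (a) and $a=d-1$ in case (b).

## 4 Conclusion

Stability on a lattice requires simulation to continue forever, but only in an amount proportional to a surface. The enclosed volume can be learned from real transitions. For smooth Lyapunov functions the order $\log^{d-1}T$ is exact, whether or not the function is known.

For merely Lipschitz functions our bounds do not match. They differ by $1/(d-1)$ in the exponent when $d\ge3$, and we have no improvement on the volume when $d=2$. Our constants are large, and we make no claim of computational efficiency.

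## References

[1] D. Shah, Q. Xie, Z. Xu. Stable reinforcement learning with unbounded state space. arXiv:2006.04353, 2020.

[2] B. Liu, Q. Xie, E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401, 2020.

[3] C. Lu, Z. Chen. The statistical value of Lyapunov stability in reinforcement learning. arXiv:2612.20418, 2026.

[4] B. Pavse, M. Zurek, Y. Chen, Q. Xie, J. Hanna. Learning to stabilize online reinforcement learning in unbounded state spaces. ICML, 2024.

[5] B. Plaut, J. Liévano-Karim, H. Zhu, S. Russell. Safe learning under irreversible dynamics via asking for help. JMLR 27, 2026.

[6] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NIPS, 1999.

[7] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning 49, 2002.

[8] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab. 14, 1982.

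[9] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46, 1999.

[10] N. Dirr, P. Dondl, G. Grimmett, A. Holroyd, M. Scheutzow. Lipschitz percolation. Electron. Commun. Probab. 15, 2010.

[11] N. Boffi, S. Tu, N. Matni, J.-J. Slotine, V. Sindhwani. Learning stability certificates from data. CoRL, 2020.

[12] A. Kolmogorov, V. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk 14, 1959.

[13] E. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J. 17, 1976.

# Appendices

## A Related Work

Pavse et al. [4] use cost shaping to obtain stability empirically without a simulator. Theorem 2 shows that a guarantee of that kind needs assumptions beyond Conditions 1–3. Plaut et al. [5] obtain sublinear regret with $o(T)$ queries to a mentor in infinite MDPs. They rely on generalization between nearby states, which we do not assume.

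Several of our tools are standard. Probes are the random trajectories of [6], and trusted states resemble the known states of [7]. The exponential drift estimates follow Hajek [8], as in [1]. Averaging over levels to find a small boundary is the coarea argument, familiar from region growing [9]. The lower bound uses a Peierls count of surfaces, in the spirit of Lipschitz percolation [10]. Fitting a Lyapunov function to sampled trajectories, with a generalization bound, appears in [11].

## B Proof of Theorem 1

Lemmas 2–4 below need only Conditions 1 and 2, and they cover both of our policies. They allow any constant $K_1\ge1$ and any adapted choice of $U\subseteq B(K_1R)$. They also allow an oracle with more than $n_0$ probes, and a table that replaces the oracle on part of $B(K_1R)$.

Let $\mathcal F_t$ contain the history through step 1 at time $t$, but not the coin or the oracle samples at $t$. The one-time constructions of Section 3.3 are independent of the real trajectory, so we include them in $\mathcal F_0$.

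A decision time is *bad* if it is not a home time and step 3 would use an own estimate or table entry different from $\pi^*(s_t)$. A time is *regular* if it is neither bad nor a home time. Both properties are $\mathcal F_t$-measurable.

Among the decision times at $x$, let:

- $M_x$ count those at which the own estimate is wrong;
- $J_x$ count those at which $x$ is untrusted;
- $W_x$ count those at which $x$ is trusted and the own estimate is wrong.

Put $J(r)=\sum_{x\in B(r)}J_x$ and $W=\sum_xW_x$. For a random variable $Z$, write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$.

**Lemma 2.** We have $\|M_x\|_2\le C$, $\|W_x\|_2\le Ce^{-c\|x\|^2}$, $\|W\|_2\le C$, and $\|J(r)\|_2\le Cr^{d+2}$ for $r\ge1$.

Note that at most $J(R)$ expeditions have scale $R$. Let $k_t$ be the number of actions remaining in the current probe, with $k_t=0$ at decision times. Define
$$w(u)=\min(1,e^{\eta u}),\qquad\psi(u)=\int_{-\infty}^uw\le\frac{w(u)}\eta+u^+ .$$

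**Lemma 3.** Suppose that $h-L$ is $(\kappa/4)$-Lipschitz, and put $X_t=h(s_t)+3\nu k_t$.

(i) Always $|X_{t+1}-X_t|\le b$. At regular times,
$$\mathbb E[X_{t+1}-X_t\mid\mathcal F_t]\le-\alpha/2,\qquad\mathbb E[e^{\eta X_{t+1}}\mid\mathcal F_t]\le\rho e^{\eta X_t}.$$

(ii) Let $\mathcal I$ be an adapted set of times containing no home time, and let $\mathcal I_0=\{t\in\mathcal I:t-1\notin\mathcal I\}$. For every $\lambda$,
$$\mathbb E\,\#\{t\in\mathcal I:X_t\ge\lambda\}\le C\,\mathbb E\sum_{t\in\mathcal I_0}\psi(X_t-\lambda)+C\,\mathbb E\sum_{t\in\mathcal I\text{ bad}}w(X_t-\lambda).\tag{3}$$

Let $D_R$ be the total time ever spent in scale-$R$ expeditions. Let $S_R$ be the total number of simulator calls made for that scale.

**Lemma 4.** The policy is stable and $\|D_R\|_2\le CR^{d+3}$. If $\|S_R\|_2\le CR^C$ and $\mathbb ES_R\le CR^a\log^{a'}R$ for all scales, with $a\ge1$ and $a'\ge0$, then for $T\ge16$,
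$$\mathbb EN_T\le C(\log T)^a(\log\log T)^{a'}+C_0 .$$

For the policy of Theorem 1, $S_R\le Hn_0D_R$. It therefore suffices to show that the oracle is consulted $O(R^{d-1})$ times at scale $R$, in expectation.

*One candidate is good.* The function $L_R(y)=L(Ry)/R$ belongs to the class approximated by $\Phi$. Let $\phi\in\Phi$ approximate it. Since $d\ge2$, any $y,y'\in\Omega$ are joined within $\Omega$ by a path of length at most $\frac\pi2\|y-y'\|$. So $\phi-L_R$ is $(\kappa/4)$-Lipschitz on $\Omega$ and bounded by 1 in absolute value. Extend it to a function $f$ on $\mathbb R^d$ with the same two bounds, and put
$$h(x)=L(x)+Rf(x/R).$$
Lemma 3 applies to $h$, and $h(x)=R\phi(x/R)$ on $R\Omega$. By (1), $h\le3R$ on $B(R)$ and $h>5R$ on $\mathcal S\setminus B(K_1R)$. Therefore $U_\phi=\{x\in\mathcal S:h(x)\le\lambda_\phi\}$.

*Consultations under the good candidate.* Apply (3) with this $h$, with $\lambda=\lambda_\phi$, and with $\mathcal I$ the times in scale-$R$ expeditions at which this candidate is in force. Each consultation in $\mathcal I$ has $X_t>\lambda$. Each time in $\mathcal I_0$ starts an expedition, so $X_t\le\lambda-R$ there. Bad times occur in $U_\phi$ or at trusted states. By Lemma 2 and (2), the expected number of these consultations is at most
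$$Ce^{-\eta R}\,\mathbb EJ(R)+C\sum_{x\in U_\phi}e^{\eta(h(x)-\lambda)}\,\mathbb EM_x+C\,\mathbb EW\le CR^{d-1}.$$

*Consultations under all candidates.* Let $Z$ be the number of completed turns. At least $\lfloor Z/|\Phi|\rfloor$ of them belong to $\phi$, and each takes $R^{d-1}$ consultations. Hence $\mathbb EZ\le C$. The consultations counted toward turns number at most $(Z+1)R^{d-1}$.

*Consultations while $U=\emptyset$.* Apply (3) to these times, with $h=L$ and $\lambda=0$. There are at most $Z$ starting times, each with $\|s_t\|\le K_2R+\nu$. Bad times occur only at trusted states. The resulting bound is $CR\,\mathbb EZ+C\,\mathbb EW\le CR$.

*Consultations outside $B(K_2R)$.* Apply (3) to all times in scale-$R$ expeditions, with $h=L$ and $\lambda=(K_1+2)R$. By (1), $L>\lambda$ outside $B(K_2R)$ and $L\le\lambda-R$ on $B(K_1R)$. The resulting bound is $Ce^{-\eta R}\,\mathbb EJ(K_1R)+C\,\mathbb EW\le C$.

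These cases cover every consultation. Since $d\ge2$, we get $\mathbb ES_R\le CR^{d-1}$, and Lemma 4 proves the theorem. ∎

### B.1 Proof of Lemma 1

A *plan* assigns an action to each pair $(k,y)$ with $0\le k<H$, $y\in\mathcal S$ and $\|y-x\|\le H\nu$. There are at most $C$ plans. Given a plan, score a probe by
$$|\mathcal A|^H\,\mathbf 1\{\text{all its actions agree with the plan}\}\sum_{k<H}\gamma^k\mathcal R(s_k,a_k).$$
The score is bounded, and its mean is the plan's $H$-step value. By Hoeffding's inequality, all average scores are within $\Delta/10$ of their means, except with probability $Ce^{-cn}$.

Let $\hat Q(a)$ be the largest average score among plans that begin with $a$ at $x$. On the above event, $|\hat Q(a)-Q^*(x,a)|\le\Delta/5$ for all $a$. Then $\{a:\hat Q(a)\ge\max\hat Q-\Delta/2\}$ is exactly the set of optimal actions. Return the uniform distribution on this set, or on $\mathcal A$ if $n=0$. ∎

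### B.2 Proof of Lemma 2

Construct the process by drawing in advance, for each $x$, independent sequences of coins and probes, to be used in order. Let $G_n$ be the number of coins at $x$ after the $n$th success, up to and including the next success. It is geometric with parameter $\epsilon$, and it bounds the number of decision times at $x$ while $x$ has $n$ probes.

Let $E_n$ be the event that the first $n$ probes give a wrong estimate. It is independent of $G_n$, so $\|G_n\mathbf 1_{E_n}\|_2\le Ce^{-cn}$. Moreover,
$$M_x\le\sum_{n\ge0}G_n\mathbf 1_{E_n},\qquad W_x\le\sum_{n\ge\|x\|^2}G_n\mathbf 1_{E_n},\qquad J_x\le\sum_{n<\|x\|^2}G_n .$$
The triangle inequality gives all the claims. ∎

### B.3 Proof of Lemma 3

Each transition changes $h$ by at most $\nu+\alpha/4\le2\nu$, so $|X_{t+1}-X_t|\le b$. If $k_t\ge1$, then $X_{t+1}-X_t\le-\nu\le-\alpha$. At a regular decision time, with probability at least $1-2\epsilon$ no probe starts and the action is drawn from $\pi^*$. Under $\pi^*$ the drift of $h$ is at most $-3\alpha/4$. So the drift of $X$ is at most
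$$-(1-2\epsilon)\tfrac{3\alpha}4+2\epsilon b\le-\tfrac\alpha2 .$$

Let $g(u)$ be either $e^{\eta u}$ or $\psi(u-\lambda)$. Both satisfy $0\le g''\le\eta g'$ almost everywhere. Since $e^{\eta b}\le2$, Taylor's formula gives
$$g(u+v)-g(u)\le g'(u)(v+\eta v^2),\qquad|v|\le b .$$
Thus the drift of $g(X_t)$ is at most $-\frac\alpha4g'(X_t)$ at regular times, and at most $2b\,g'(X_t)$ at all times. This proves (i).

For (ii), take $g(u)=\psi(u-\lambda)$ and $I_t=\mathbf 1\{t\in\mathcal I\}$. Since $g\ge0$,
$$I_{t+1}g(X_{t+1})\le I_tg(X_{t+1})+\mathbf 1\{t+1\in\mathcal I_0\}\,g(X_{t+1}).$$
Take expectations and sum over $t$ to get
$$\frac\alpha4\,\mathbb E\sum_{t\in\mathcal I}g'(X_t)\le\mathbb E\sum_{t\in\mathcal I_0}g(X_t)+3b\,\mathbb E\sum_{t\in\mathcal I\text{ bad}}g'(X_t).$$
Finally, $g'(X_t)=1$ when $X_t\ge\lambda$. ∎

### B.4 Proof of Lemma 4

Use Lemma 3 with $h=L$, so that $X_t\ge0$.

*Time in expeditions.* Let $D$ be the time spent in scale-$R$ expeditions before time $n$. Sum the increments of $X$ over these times. The sum is at least $-2RJ(R)$, because each expedition starts with $X\le2R$. At most $J(K_1R)+W$ of the times are bad. Hence
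$$\tfrac\alpha2D\le2RJ(R)+2b\big(J(K_1R)+W\big)+\Xi,$$
where $\Xi$ is a sum of martingale differences with $\mathbb E\,\Xi^2\le b^2\,\mathbb ED$. By Lemma 2, $\|D\|_2\le CR^{d+3}+C\|D\|_2^{1/2}$. Solving this and letting $n\to\infty$ gives $\|D_R\|_2\le CR^{d+3}$.

*Time outside expeditions.* Let $O_t$ indicate that no expedition begun before $t$ is running at $t$. Put $u_t=\mathbb E[O_te^{\eta X_t}]$ and
$$z_t=\mathbb E\big[e^{\eta X_t};\ t\text{ is bad and }s_t\text{ is trusted}\big].$$
By (1) and Lemma 2, $\sum_tz_t\le\sum_xe^{\eta L(x)}\mathbb EW_x\le C$.

If $O_{t+1}=1$, then either $t+1$ is a home time or no expedition is running at $t$. In the second case, $t$ is a home time, a regular time, or a bad time at a trusted state. Thus $u_{t+1}\le\rho u_t+C+Cz_t$, which gives
$$u_t\le\rho^tu_0+C.\tag{4}$$

*Boundedness.* A scale-$R$ expedition starts with $X_t\ge\kappa(R/2-r_0)$. By (4), for every $t$,
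$$\mathbb P(\text{a scale-}R\text{ expedition starts at }t)\le C_0e^{-cR}.\tag{5}$$
Let $q_{t,R}$ be the probability that such an expedition is running at $t$. For every integer $n\ge1$,
$$q_{t,R}\le\mathbb P(D_R>n)+nC_0e^{-cR}.$$
Take $n=\lceil e^{cR/2}\rceil$. Markov's inequality gives $q_{t,R}\le C_0e^{-cR}$, with a smaller $c$. Also $\sum_tq_{t,R}=\mathbb ED_R<\infty$, so $q_{t,R}\to0$ for each $R$. By dominated convergence, $\sum_Rq_{t,R}\to0$. Together with (4), this yields
$$\limsup_t\mathbb P(L(s_t)>r)\le Ce^{-\eta r},$$
with $C$ independent of $s_0$. This is Boundedness.

*Recurrence.* Fix $t$. Let $\sigma\ge t$ be the first time that is a home time or at which an expedition is running. Put $v_n=\mathbb E[O_te^{\eta X_{t+n}};\sigma\ge t+n]$. Then $v_0=u_t$ and $v_{n+1}\le\rho v_n+Cz_{t+n}$, so $\sum_nv_n\le C_0$. Since $\sigma>t$ implies $O_t=1$, we get $\mathbb E(\sigma-t)\le C_0$.

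The probability that a scale-$R$ expedition is running at $\sigma$ is at most $q_{t,R}+Ce^{-cR}\sum_nv_n\le C_0e^{-cR}$. On that event, a home time follows within $D_R$ steps. By Cauchy–Schwarz, the expected wait from $t$ to a home time is at most
$$C_0+\sum_R\|D_R\|_2\,(C_0e^{-cR})^{1/2}\le C_0 .$$
This proves Recurrence for every $F\supseteq B(r_0)$.

*The conditional version.* Suppose the kernel $\bar P$ of uniformly random actions is irreducible, and fix $s$. Choose a finite $F$ with $\mathbb P(s_t\in F)\ge1/2$ for large $t$. Choose a multiple $n$ of the period such that $\bar P^n(y,s)>0$ for all $y\in F$ in the cyclic class of $s$. If $t\ge n$ and $\mathbb P(s_t=s)>0$, then $s_{t-n}$ lies in that class. Given the past, each step of our policy dominates $\epsilon\bar P$. So the positive values of $\mathbb P(s_t=s)$ are bounded away from zero, and the conditional expected return times are bounded too.

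*Simulator calls.* Split the scales at $R=C_*\log T$. By (5) and Cauchy–Schwarz,
$$\mathbb EN_T\le\sum_{R\le C_*\log T}\mathbb ES_R+\sum_{R>C_*\log T}\|S_R\|_2\,(TC_0e^{-cR})^{1/2}.$$
For $C_*=2/c$, the second sum is at most $C_0$. The first runs over powers of two and has the stated order. ∎

## C Proof of Theorem 2

Let $\Lambda_r=\{0,\dots,r-1\}^{d-1}\times\{1,\dots,16\}$. We show that visiting $\Lambda_r$ and then returning to the base requires order $r^{d-1}$ calls. We then show that Boundedness forces this to happen with $r$ of order $\log T$.

**Step 1: returning requires a surface of simulated states.** Draw $\theta$ uniformly. Equivalently, draw independent fair bits $\xi_s$ and fix $\theta_s$ when an action is first tried at $s$, in simulation or for real. That action is correct exactly when $\xi_s=1$. If no action is ever tried at $s$, put $\theta_s=\xi_s$. This gives the right joint law, because nothing observed before the first try depends on $\theta_s$.

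Suppose that $s_t$ is on the base and that the real trajectory has visited all of $\Lambda_r$ by time $t$. Write states as $(i,y,j)$, and fix $y\in\{0,\dots,r-1\}^{d-2}$. Call $(i,y,j)$ *marked* if it was visited by time $t$, $j\ge1$, and $16$ divides $i+j$. Let $n$ be the first column index $i$ with no marked state. Then $r\le n<\infty$. For $i<n$, let $(i,y,j_i)$ be the highest marked state in column $i$.

The wrong action was not played at $(i,y,j_i)$ before time $t$, since $(i,y,j_i+16)$ is unmarked. Some action was played there, since $s_t$ is on the base. This has two consequences.

- If the state's bit $\xi$ is 0, the first try there was a simulator call made before time $t$.
- The state $(i+1,y,j_i-1)$ was visited. So $j_{i+1}\ge j_i-1$ for $i<n-1$, and $j_{n-1}=1$.

By the second point, $16$ divides $n$, and $\big((i+j_i)/16\big)_{i<n}$ is a nondecreasing sequence in $\{1,\dots,n/16\}$. The number of such sequences is at most
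$$\binom{n+n/16}{n/16}\le(17e)^{n/16}\le e^{0.24n}.$$
Each sequence specifies $n$ distinct states. By Hoeffding's inequality, the probability that fewer than $n/10$ of them have $\xi=0$ is at most $e^{-0.32n}$.

A union bound over $y$, over $n\ge r$ and over sequences gives probability at most $Cr^{d-2}e^{-0.08r}$. This is summable in $r$. By the Borel–Cantelli lemma, almost surely the following holds for all large $r$ and all $t$:
$$\Lambda_r\subseteq\{s_0,\dots,s_t\}\ \text{ and }\ s_t\text{ is on the base}\quad\Longrightarrow\quad N_t\ge r^{d-1}/10 .\tag{6}$$
By Fubini's theorem, the same holds almost surely for almost every fixed $\theta$. Fix such a $\theta$.

**Step 2: the noise forces the visits.** Let $\delta>0$. By Boundedness there is a box $F=\{0,\dots,f\}^d$ such that, for large $T$, the expected time spent outside $F$ before $T$ is at most $2\delta T$. With probability at least $1-8\delta$, each half of $[0,T)$ then contains at least $T/4-1$ visits to $F$.

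Let $F_0$ be the part of $F$ on the base. Off the base, $2x_1+j$ increases at every step and no coordinate of $x$ decreases. So a sojourn off the base visits $F$ at most $3f+1$ times. If it does visit $F$ and was entered from the base, it was entered from $F_0$. On the above event, each half of $[0,T)$ therefore contains at least $c_fT$ visits to $F_0$, for some $c_f>0$.

Put $p_0=1/(66(d+15))$ and $r=\lfloor\log T/(2d\log(1/p_0))\rfloor$. From $F_0$, a given state of $\Lambda_r$ can be reached by at most $d(f+r)$ transitions out of base states. Whatever the policy does, this happens with probability at least
$$p_0^{d(f+r)}\ge p_0^{df}\,T^{-1/2}.$$
Regard successive visits to $F_0$, spaced at least $d(f+r)$ steps apart, as trials. The probability that the first $n$ trials all occur and all miss the given state is at most $\exp(-np_0^{df}T^{-1/2})$. On the above event, order $T/\log T$ trials finish in the first half of $[0,T)$.

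Take a union bound over $\Lambda_r$. With probability at least $1-8\delta-o(1)$, all of $\Lambda_r$ is visited in the first half and the base is visited in the second. By (6),
$$\liminf_T\mathbb P(N_T\ge r^{d-1}/10)\ge1-8\delta .$$
Since $\delta$ is arbitrary and $r$ does not depend on it, the theorem follows. ∎

## D Proof of Theorem 3

We have $S_R\le CR^C(1+D_R)$, so $\|S_R\|_2\le CR^C$. By Lemma 4, it suffices to prove
$$\mathbb ES_R\le CR^{d-1}m\log^5R.\tag{7}$$
Call an event *negligible* if its probability decays faster than every power of $R$. By Cauchy–Schwarz, such an event contributes $O(1)$ to $\mathbb ES_R$.

Each use of the oracle errs with probability at most $Ce^{-c\log^2R}$, and the expected number of uses is polynomial in $R$. So the event that any use at scale $R$ errs is negligible. By coupling, we may treat the training runs as exact runs of the reference chain. That chain has no bad times, so Lemma 3(i) gives
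$$\mathbb E_y\big[e^{\eta L(Y_k)};k<\zeta\big]\le\rho^ke^{\eta L(y)}.\tag{8}$$

**Step 1: the cost of preparation.** Sampling uses at most
$$C\sum_\ell\ell\,n_\ell\log^2R\le Cm^{-1}R^\beta\max_\ell\ell^{3-\beta}\,\log^5R$$
calls. In case (a), the factor before the logarithm is $CR^dm^{2-d}\le CR^{d-1}m$. In case (b), it is at most $C\max(R^3,R^{d/2})\le CR^{d-1}$.

Each state of $B(K_1R)$ enters the table with probability at most $\nu(m+1)/R$ over the choice of $\lambda$. So the table costs at most $CR^{d-1}m\log^2R$ calls in expectation.

**Step 2: the fitted function generalizes.** By (8),
$$\mathbb P\big(\Gamma_\ell(L)>-\alpha\ell/8\big)\le\sum_{k\ge\ell}\rho^ke^{\eta\alpha\ell/8}\le Ce^{-c\ell}.$$
Since $\ell\ge m\ge c\log^2R$, the function $L$ is a feasible fit outside a negligible event.

Fix $\ell$. All runs stay in a ball of radius $CR$. On this ball, $\mathcal L$ has a sup-norm $(\alpha\ell/64)$-net of cardinality at most $\exp(C(R/\ell)^\beta)$. This follows by rescaling two classical bounds: on a fixed cube, the $\varepsilon$-entropy of uniformly bounded 1-Lipschitz functions is $O(\varepsilon^{-d})$ [12], and that of the convex ones is $O(\varepsilon^{-d/2})$ [13].

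Say that a net element $g$ *fails* on a run if $\Gamma_\ell(g)>-\alpha\ell/16$. If its failure probability exceeds $q$, it passes all $n_\ell$ runs with probability at most $e^{-qn_\ell}$. By a union bound, outside a negligible event, every element that passes all the runs has failure probability at most
$$\frac{C(R/\ell)^\beta+\log^2R}{n_\ell}\le\frac{Cm}{\ell^2}.$$
The element $g$ nearest to the fitted $h$ has $\Gamma_\ell(g)$ within $\alpha\ell/32$ of $\Gamma_\ell(h)$. So it passes all the training runs, and it fails whenever $\Gamma_\ell(h)>0$. Therefore, outside a negligible event, for every $\ell$,
$$\sum_{y\in B(K_1R)}\mathbb P_y(\Gamma_\ell(h)>0)\le CR^dm/\ell^2.\tag{9}$$

**Step 3: consultations during expeditions.** Fix an $h$ satisfying (9). Say that an *error* occurs when step 3 draws an action from a distribution other than $\pi^*(s_t)$ during a scale-$R$ expedition. An error outside $U$ requires either a wrong oracle answer or $W_x>0$ for some $x\notin U$. Since $U\supseteq B(R)$, both are negligible.

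Start a *segment* at the beginning of each scale-$R$ expedition, and immediately after each error in $U$. It lasts through the next time of error, or until the next home time. Outside a negligible event, these segments cover the expeditions. Given the past, the states of a segment starting at $y$ can be coupled with an initial part of the reference chain from $y$. The oracle is consulted only where $h>\lambda+\nu(m+1)$, so it is enough to count visits to such states.

First consider segments that begin an expedition. They start with $L\le2R$. A state with $h>5R/\kappa$ has norm greater than $5R/\kappa-R$, so it has $L\ge3R$ by (1). By (8), these segments contribute at most $Ce^{-\eta R}\,\mathbb EJ(R)\le C$.

Now consider segments that follow an error. For fixed $\lambda$, the expected number starting at $y$ is at most $\sum_{\|x-y\|\le\nu}\mathbb EM_x\le C$. It is zero unless $h(y)\le\lambda+\nu$. So these segments contribute at most
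$$C\sum_{y\in B(K_1R)}\mathbb E_y\sum_{k<\zeta}\mathbf 1\{h(y)-\nu\le\lambda<h(Y_k)-\nu(m+1)\}.$$
Averaged over $\lambda$, the indicator is at most
$$\frac{(h(Y_k)-h(y)-\nu m)^+}{R}\le\frac{\nu k}R\,\mathbf 1\{k>m,\ h(Y_k)>h(y)\}.$$
By (8) and the choice of $K_3$, we have $\sum_{k>K_3R}k\,\mathbb P_y(k<\zeta)\le C$. Group the remaining $k$ into the intervals $[\ell,2\ell)$ and apply (9). The contribution is at most
$$\frac CR\Big(R^d+\sum_\ell\ell^2\cdot\frac{R^dm}{\ell^2}\Big)\le CR^{d-1}m\log R .$$
Each consultation costs $O(\log^2R)$ calls. Together with Step 1, this proves (7) and the theorem. ∎
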